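# The Exact Scope of the Utilitarian Reduction in Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when fairness comes at no cost in a weakly coupled Markov decision process, in which $N$ sub-processes (sub-MDPs) share limited resources. Tu, Adulyasak, Akbarzadeh and Delage showed that, under full permutation symmetry, maximizing a generalized Gini function reduces to maximizing the total reward. We determine how far this reduction can be extended. For any connected system of resource constraints and any non-uniform Gini weights, we give a necessary and sufficient condition for the reduction to hold for all dynamics and rewards. For identical sub-MDPs, the condition is that the feasible action set has a transitive automorphism group. With a single resource, the original assumption on consumption is therefore necessary. Whenever the condition fails, there is a counterexample with two decision periods, and one period is not enough. Finally, we construct constraints for which the reduction is exact whenever actions do not affect transitions, but fails by a factor $\Theta(\sqrt{N/\log N})$ for a deterministic sub-MDP.

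## 1 INTRODUCTION

A planner who repeatedly divides repair crews among machines, or vehicles among districts, usually cares about both the total benefit and its distribution. Weakly coupled Markov decision processes (WCMDPs) are a standard model for such problems (Adelman and Mersereau, 2008), and the generalized Gini function (GGF) is a standard measure of equity (Weymark, 1981). Most algorithms for WCMDPs, however, maximize the total reward.

Tu et al. (2024) proved that the two goals agree when the sub-MDPs are identical, consume resources identically, and have a permutation-invariant initial distribution. Their *utilitarian reduction* assumes nothing else about transitions or rewards, so it applies even when these must be learned. Yet many systems lack full symmetry. Crews may cover overlapping regions, and transmitters may interfere only with their neighbors. We ask which of these systems retain the guarantee.

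Symmetry is not obviously necessary. Only $N$ expected values have to agree, and the planner can use every tie between optimal actions to equalize them. In one-period problems, symmetry is in fact unnecessary.

**Contributions.** *Structurally*, we identify a condition, called balance, that replaces all three assumptions of Tu et al., and we prove that it is necessary and sufficient (Theorem 3.4). Necessity holds for each non-uniform weight vector separately, and already for two-period sub-MDPs. *Constructively*, we give constraints with no symmetry at all for which the reduction holds in every one-period problem (Theorem 4.2). *Quantitatively*, we determine the worst dynamic failure on this family of constraints up to a constant factor (Theorem 4.3).

The closest work is Theorem 3.4 of Tu et al. (2024) and its extension by Tu et al. (2026) to systems with an additional major sub-MDP. Both establish the reduction under full permutation symmetry. Our sufficiency proof is a short adaptation of their symmetry argument. The main result is the converse, which to our knowledge is new. Appendix A discusses other related ideas.

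## 2 BACKGROUND

We first describe the model, separating the structure of the system from its dynamics. We then recall the GGF and state two forms of the reduction.

**Notation.** We write $[N]=\{1,\dots,N\}$, with $N\ge2$. The mean of $v\in\mathbb R^N$ is $\bar v$, the all-ones vector is $\mathbf 1$, and the unit vectors are $\mathbf e_n$. The indicator vector of a set $X$ is $1_X$.

### 2.1 Couplings and Environments

There are $N$ arms with a common finite action set $\mathcal A$ containing an idle action $0$. The feasible joint actions are

$$F=\Big\{a\in\mathcal A^N:\ \sum_n d_{k,n}(a_n)\le b_k\ \text{ for all }k\in[K]\Big\},$$

where $b_k\ge0$, $d_{k,n}\ge0$ and $d_{k,n}(0)=0$. We identify $a$ with the subset $\{(n,a_n):a_n\ne0\}$ of $E=[N]\times(\mathcal A\setminus\{0\})$. Arm $n$ is *active* in $a$ if $a_n\neq0$.

A *coupling* is a nonempty family of joint actions that is closed under taking subsets. The set $F$ is a coupling. A permutation $\sigma$ of $[N]$ acts on $E$ by $(n,a)\mapsto(\sigma(n),a)$. The *automorphism group* of $F$ is $G=\{\sigma:\sigma F=F\}$. It is *transitive* if it can send any arm to any other.

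A *conflict* is an infeasible joint action whose proper subsets are all feasible. Two arms are *adjacent* if both are active in some conflict. A joint action is feasible exactly when it contains no conflict, so $F$ is a Cartesian product over the components of the adjacency graph. We call $F$ *connected* if there is one component. Equivalently, the arms cannot be divided into two nonempty groups over which $F$ is a product. In a connected coupling, every arm has a feasible non-idle action.

To allow heterogeneous arms and correlated starts, we give the arms labels $\ell=(\ell_1,\dots,\ell_N)$ from a finite set $\mathcal L$, with an arbitrary joint law $\Lambda$. We call $(F,\Lambda)$ an *environment*.

A *sub-MDP* consists of a finite state space, transitions $p(s'\mid s,a)$, real rewards $r(s,a)$, and an initial distribution $\mu_c$ for each label $c$. Given $\ell$, the arms start independently from $\mu_{\ell_1},\dots,\mu_{\ell_N}$. Given the joint state and action, they move independently. This covers the usual cases:

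- A single label gives identical arms with independent starts.
- Deterministic labels give heterogeneous arms, by taking the disjoint union of their state spaces.
- Using initial states as labels gives any joint initial distribution.

A sub-MDP is *$T$-period* if every arm is in a zero-reward absorbing state from time $T$ on. Time starts at $0$.

Fix a discount factor $\gamma\in(0,1)$. The *value vector* of a policy lists the expected discounted rewards of the $N$ arms. The set $\mathcal V$ of value vectors is a linear image of the polytope of occupancy measures. It is the same for randomized stationary policies and for history-dependent policies (Puterman, 1994, Section 6.9).

### 2.2 Gini Welfare

Let $w_1\ge\dots\ge w_N\ge0$ sum to one, and let $v_{(1)}\le\dots\le v_{(N)}$ be the sorted entries of $v$. The function $\mathrm{GGF}_w[v]=\sum_iw_iv_{(i)}$ is concave, monotone and symmetric. It satisfies

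$$\bar v-\mathrm{GGF}_w[v]=\frac1N\sum_{i<j}(w_i-w_j)(v_{(j)}-v_{(i)})\ \ge\ \frac{(w_1-w_N)(v_{(N)}-v_{(1)})}{N}.\tag{1}$$

We call $w$ *non-uniform* if $w_1>w_N$.

### 2.3 Two Forms of the Reduction

Let $U=\max_{v\in\mathcal V}\bar v$ and $\Gamma_w=\max_{v\in\mathcal V}\mathrm{GGF}_w[v]$. For the max-min weights $(1,0,\dots,0)$ we write $\Gamma_{\min}$. A policy is *utilitarian-optimal* if its mean value is $U$.

**Definition 2.1 (Value and Policy Reductions).** The *value reduction* holds if $\Gamma_w=U$. The *policy reduction* holds if some utilitarian-optimal policy maximizes $\mathrm{GGF}_w$.

By (1), the value reduction implies the policy reduction. If the policy reduction fails, then no way of breaking ties makes an exact utilitarian solver optimal for the fair objective.

## 3 UTILITARIAN REDUCTION IS EQUIVALENT TO BALANCE

Section 3.1 defines balance and states the characterization. Section 3.2 compares it with the assumptions of Tu et al. (2024) and treats disconnected couplings.

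### 3.1 The Characterization

**Definition 3.1 (Balanced Environment).** Two pairs $(\ell,m),(x,j)\in\mathcal L^N\times[N]$ are equivalent if some $\sigma\in G$ satisfies $\sigma(m)=j$ and $\ell_n=x_{\sigma(n)}$ for all $n$. The equivalence class $[\ell,m]$ is the *position* of arm $m$. The environment is *balanced* if, for $\ell\sim\Lambda$, the law of $[\ell,m]$ does not depend on $m$.

Thus all arms must be equally likely to start in each position. The usual symmetry argument shows that this is sufficient (Appendix B.1).

**Lemma 3.2 (Equal Values).** *In a balanced environment, for every sub-MDP, the policy that randomizes uniformly over the Bellman-optimal joint actions for the total reward has value vector $U\mathbf 1$.*

The converse is the main step.

**Lemma 3.3 (Two-Period Witness).** *If $F$ is connected and $(F,\Lambda)$ is not balanced, then $U\mathbf 1\notin\mathcal V$ for some two-period sub-MDP.*

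The proof is in Appendices B.2–B.4. Each arm draws a random role in $[N]$, which amounts to guessing an automorphism. The second period is designed so that the first-period actions of a maximal feasible set of roles all switch together at one reward threshold. The location of this threshold determines the whole coupling. Crossing it therefore changes the optimal action only when the guess is correct, and the resulting change in expected rewards counts automorphisms.

We then add rare initial states in which adjacent arms can trade reward almost without loss. This turns unequal values into a strict improvement of the GGF, and gives our main result (Appendix B.5).

**Theorem 3.4 (Exact Scope of the Reduction).** *Let $F$ be connected and let $w$ be non-uniform. The following are equivalent:*

1. *The environment $(F,\Lambda)$ is balanced.*
2. *The value reduction holds for every sub-MDP.*
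3. *The policy reduction holds for every sub-MDP.*
4. *The policy reduction holds for every two-period sub-MDP.*

In particular, the answer depends on neither the weights nor the discount factor. It is also the same for $\alpha$-fairness (Appendix B.7).

### 3.2 Consequences for the Symmetry Assumptions

**Corollary 3.5 (Consumption and Initial Conditions).** *Let $F$ be connected and $w$ non-uniform. Say that the reduction holds if the conditions of Theorem 3.4 do.*

1. *If $\Lambda$ is permutation invariant, in particular if there is one label, the reduction holds if and only if $G$ is transitive.*
2. *If in addition $K=1$, it holds if and only if $F=\{a:\sum_nd(a_n)\le b\}$ for some budget $b$ and one consumption function $d$ common to all arms.*
3. *If $G$ contains all permutations, it holds if and only if, conditionally on the number of arms with each label, all the $\ell_m$ have the same law.*

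With one resource, the assumption of symmetric consumption therefore cannot be weakened, except by describing the same feasible set differently.

With two resources it can. Take binary actions and two groups of four arms, with $u$ and $u'$ active arms respectively. Impose $u+2u'\le6$ and $2u+u'\le6$. This coupling is connected and transitive. It is not fully symmetric, since $(2,2)$ is feasible and $(3,1)$ is not.

For strictly decreasing weights, such as the geometric weights in the experiments of Tu et al., connectedness can be dropped.

**Corollary 3.6 (Arbitrary Couplings).** *Let $w_1>\dots>w_N$. The policy reduction holds for every sub-MDP if and only if each component of $F$, with the marginal law of its labels, is balanced.*

Both corollaries are proved in Appendix B.6.

## 4 FAIRNESS WITHOUT SYMMETRY, AND ITS DYNAMIC FAILURE

We now show that the second period in Theorem 3.4 is needed, and that a failure invisible in one period can be large. The proofs are in Appendix C.

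### 4.1 Action-Independent Transitions

A *Steiner triple system* on $[N]$ is a family of three-element sets, called blocks, such that every pair of points lies in exactly one block.

**Definition 4.1 (Steiner Coupling).** Given a Steiner triple system with $N\ge7$, take binary actions and impose $\sum_na_n\le3$, together with $\sum_{n\in B}a_n\le2$ for every block $B$.

This coupling is connected, because every block is a conflict. Its automorphisms are those of the triple system.

**Theorem 4.2 (Static Reduction).** *For every Steiner coupling, the value reduction holds for all $w$ whenever the joint initial distribution is permutation invariant and transitions do not depend on actions. In particular, under such a distribution it holds for every one-period sub-MDP.*

For every $N\ge15$ with $N\equiv1,3\pmod 6$, some Steiner triple system has only the identity automorphism (Lindner and Rosa, 1975). Hence "two-period" cannot be replaced by "one-period" in Theorem 3.4.

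### 4.2 Action-Dependent Transitions

**Theorem 4.3 (Size of the Failure).** *There are absolute constants $c,C>0$ such that the following hold.*

1. *For infinitely many $N$, there are a Steiner coupling and a deterministic sub-MDP, with nonnegative rewards and a single initial state, for which*
$$0<\Gamma_{\min}\le C\sqrt{\frac{\log N}{N}}\;U.$$
*In this instance, every utilitarian-optimal policy gives value zero to $(N-1)/2$ arms.*
2. *For every Steiner coupling, every sub-MDP with nonnegative rewards, and every permutation-invariant initial distribution, $\Gamma_{\min}\ge c\sqrt{\log N/N}\;U$.*

## 5 CONCLUSION

For connected couplings, a utilitarian reduction that is valid for all dynamics exists exactly in balanced environments. For identical arms this means that the constraints are transitive, and with one resource it means the symmetric consumption assumed by Tu et al. (2024).

Our general counterexamples depend on the environment, and we do not bound their number of states or the size of their gap. It remains open whether sub-MDPs with a bounded number of states can detect every non-transitive connected coupling.

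## A RELATED WORK

**Fairness and symmetry in MDPs.** Siddique et al. (2020) study the GGF objective in multi-objective MDPs. Symmetric optimal policies for symmetric MDPs appear in Zinkevich and Balch (2001). Tu et al. (2024, 2026) use such policies to obtain fairness in WCMDPs.

**Transitivity in social choice.** Isbell (1957) and Bartholdi et al. (2021) take a transitive automorphism group as the definition of equal treatment in voting. In Corollary 3.5, transitivity is instead deduced from a requirement on optimal expected rewards.

**Recovering a structure from numerical data.** Lehman (1964) showed that a connected matroid is determined by its circuits through one element. Lemma B.1 is in the same spirit, but concerns general couplings and uses a maximal feasible set in place of one element. Distinguishing structures by counting maps between them goes back to Lovász (1967). Our proofs use neither theorem.

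**Designs and simulated arms.** Appendix C uses the greedy algorithm for a rank-three matroid and the classical doubling construction for triple systems (Colbourn and Rosa, 1999). It also runs a policy on simulated arms, a device used for restless bandits by Hong et al. (2023).

## B PROOFS OF SECTION 3

Section B.1 proves sufficiency. Sections B.2 and B.3 prepare the witness, which is built in Section B.4. The theorem and its consequences follow in Sections B.5–B.7.

### B.1 Proof of Lemma 3.2

The stated policy is utilitarian-optimal. For $\sigma\in G$ and a joint state $s$, define $\sigma s$ by $(\sigma s)_{\sigma(n)}=s_n$. Relabeling arms by $\sigma$ preserves feasibility, transition probabilities and total rewards. It therefore preserves Bellman optimality, and hence the policy. So the value of arm $m$ from $s$ equals the value of arm $\sigma(m)$ from $\sigma s$.

Suppose $\ell_n=x_{\sigma(n)}$ for all $n$. If $s$ has the initial law given labels $\ell$, then $\sigma s$ has the initial law given labels $x$. The value of arm $m$ conditional on $\ell$ is thus a function of $[\ell,m]$. By balance, all arms have the same expected value, which must be $U$. $\square$

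### B.2 Two Properties of the One-Period Optimum

Throughout Sections B.2–B.4, $F$ is connected. Fix an arm $j_0$ and an inclusion-maximal $y\in F$ in which $j_0$ is active. Let $Y$ be the set of arms active in $y$. For $I\subseteq Y$, write $y_I=\{(j,y_j):j\in I\}$. Let $\mathcal H$ be the finite set of couplings $H$, on the same arms and actions, with $|H|\le|F|$.

Put $Z=\{0,1,N\}^{\mathcal A\setminus\{0\}}$. We view $z=(z_1,\dots,z_N)\in Z^N$ as a function on $E$ and define

$$h_H(z)=\max_{X\in H}\sum_{e\in X}z(e).$$

A set $X\subseteq E$ belongs to $H$ exactly when $h_H(1_X)=|X|$.

For $X\subseteq E$ and $I\subseteq Y$, let $1_X^I$ be $1_X$ with the entries in $y_I$ replaced by $N$. Then

$$h_F(1_X^I)=N|I|+\mathrm{rk}_I(X),\qquad \mathrm{rk}_I(X):=\max\{|J|:J\subseteq X\setminus y_I,\ J\cup y_I\in F\}.\tag{2}$$

Indeed, a feasible set has at most $N$ elements, so one that misses an element of $y_I$ earns at most $N(|I|-1)+N$. Maximality of $y$ gives $\mathrm{rk}_Y=0$. We write $\mathrm{rk}=\mathrm{rk}_\emptyset$.

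**Lemma B.1 (Identification).** *If $H\in\mathcal H$ and $H\ne F$, then $h_H-h_F$ takes different values at two points of $Z^N$ that agree on all arms outside $Y$.*

**Proof.** Suppose that $D=h_H-h_F$ does not depend on $(z_j)_{j\in Y}$. Then $D(1_y)=D(0)=0$, so $y\in H$. For any $X\in F$, (2) gives

$$D(1_X)=D(1_X^Y)=h_H(1_X^Y)-N|Y|\ge0.$$

Hence $h_H(1_X)\ge|X|$, and $X\in H$. Thus $F\subseteq H$. Since $|H|\le|F|$, we get $H=F$, a contradiction. $\square$

Say that distinct arms $j,k\in Y$ *interact* if, for some fixed values of the other coordinates, $h_F$ is not the sum of a function of $z_j$ and a function of $z_k$. Equivalently, some mixed second difference of $h_F$ in these two coordinates is nonzero.

**Lemma B.2 (Interaction).** *The interaction graph on $Y$ is connected.*

**Proof.** Suppose that $Y$ splits into nonempty sets $Y_1,Y_2$ with no interaction between them. The effect on $h_F$ of changing one coordinate in $Y_1$ is then independent of the coordinates in $Y_2$. Changing the coordinates in $Y_1$ one at a time gives

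$$h_F(1_X^{Y_1})-h_F(1_X)=h_F(1_X^{Y})-h_F(1_X^{Y_2}).$$

By (2), $\mathrm{rk}=\mathrm{rk}_{Y_1}+\mathrm{rk}_{Y_2}$.

Let $E_i=\{e\in E:\mathrm{rk}_{Y_i}(\{e\})=1\}$. These sets are disjoint, because $\mathrm{rk}(\{e\})\le1$. They are nonempty, because $y_{Y_2}\subseteq E_1$ and $y_{Y_1}\subseteq E_2$. Closure under subsets gives $\mathrm{rk}_{Y_i}(X)=\mathrm{rk}_{Y_i}(X\cap E_i)$. Consequently

$$\mathrm{rk}(X)=\mathrm{rk}(X\cap E_1)+\mathrm{rk}(X\cap E_2)\qquad\text{for all }X\subseteq E.$$

So $X$ is feasible exactly when $X\subseteq E_1\cup E_2$ and both $X\cap E_1$ and $X\cap E_2$ are feasible. Two elements of the same arm are never feasible together, so no arm has elements in both $E_1$ and $E_2$. Therefore $F$ is a product over the arms that have an element in $E_1$ and the remaining arms. This contradicts connectedness. $\square$

### B.3 A Threshold That Identifies the Coupling

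Consider distributions $\nu_j^-$ for $j\in[N]$ and $\nu_j^+$ for $j\in Y$, all on $Z$. For $I\subseteq Y$, let $\mathbb E_I$ denote expectation when the $z_j$ are independent, with law $\nu_j^+$ for $j\in I$ and $\nu_j^-$ otherwise. For $\theta\in\mathbb R^Y$, define

$$W_H(I)=\gamma\,\mathbb E_I[h_H(z)],\qquad Q_H^\theta(I)=\sum_{j\in I}\theta_j+W_H(I).$$

**Lemma B.3 (Isolating Threshold).** *One can choose these distributions and two vectors $\theta^+,\theta^-$ so that:*

1. *For each $H\in\mathcal H$ and $\theta\in\{\theta^+,\theta^-\}$, the numbers $Q_H^\theta(I)$, $I\subseteq Y$, are pairwise distinct.*
2. *For $H\ne F$, these numbers are in the same order at $\theta^+$ and at $\theta^-$.*
3. *For $H=F$, the maximizing set contains $j_0$ at $\theta^+$, and does not contain it at $\theta^-$.*

**Proof.** By Lemma B.2, we may number $Y$ as $1,\dots,q$ so that $j_0=1$ and every $k\ge2$ interacts with an earlier arm. Let $p(k)<k$ be the smallest index that interacts with $k$.

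*Step 1: making all decisions switch together.* Take distributions $\nu_1,\dots,\nu_N$ on $Z$, and functions $\xi_j:Z\to\mathbb R$ for $j\in Y$, each summing to zero. For $T\subseteq Y$, put

$$c_T=\sum_{z\in Z^N}h_F(z)\prod_{j\in T}\xi_j(z_j)\prod_{j\notin T}\nu_j(z_j).$$

If $T$ contains two arms that do not interact, then $c_T=0$. If $j$ and $k$ interact, then $c_{\{j,k\}}$ is a nonzero polynomial in $(\nu,\xi)$: choosing point masses and differences of point masses produces any mixed second difference. We can therefore choose the $\nu_j$ with full support, and the $\xi_j$, so that $c_{\{j,k\}}\ne0$ for every interacting pair.

For small $\delta>0$, set $\nu_j^\pm=\nu_j\pm\delta^j\xi_j$ for $j\in Y$, and $\nu_j^-=\nu_j$ otherwise. Encode $I$ by signs, with $s_j=1$ for $j\in I$ and $s_j=-1$ for $j\in Y\setminus I$. Then

$$W_F(I)=\gamma\sum_{T\subseteq Y}c_T\prod_{j\in T}\delta^js_j.$$

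The choice $\theta_j=-2\gamma c_{\{j\}}\delta^j$ cancels the terms of $Q_F^\theta$ that are linear in the signs.

Fix $k\ge2$. If $k\in T$ and $c_T\ne0$, every other member of $T$ is at least $p(k)$. The terms of $Q_F^\theta$ containing $s_k$ therefore sum to

$$\gamma\,\delta^{k+p(k)}s_k\big(c_{\{k,p(k)\}}s_{p(k)}+O(\delta)\big).$$

For small $\delta$, any maximizer with a prescribed $s_1$ must satisfy

$$s_k=\operatorname{sign}(c_{\{k,p(k)\}})\,s_{p(k)}\qquad(k=2,\dots,q),$$

since otherwise reversing $s_k$ would improve it. These equations determine all signs from $s_1$, and reversing $s_1$ reverses them all.

Hence there is a unique best set $I^+$ among those containing $1$, and the unique best set among the others is $I^-=Y\setminus I^+$. This remains true for every $\theta_1$, and after small changes to the distributions and to $\theta_2,\dots,\theta_q$.

*Step 2: separating $F$ from the other couplings.* For $H\in\mathcal H\setminus\{F\}$, consider

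$$\big(W_H(I^+)-W_H(I^-)\big)-\big(W_F(I^+)-W_F(I^-)\big).\tag{3}$$

This is a polynomial in the distributions $\nu_j^\pm$. The sets $I^+$ and $I^-$ are complementary in $Y$. So for any $z,z'$ that agree outside $Y$, suitable point masses make (3) equal to

$$\gamma\big((h_H-h_F)(z)-(h_H-h_F)(z')\big).$$

By Lemma B.1, the polynomial is nonzero. Perturb the distributions slightly so that (3) is nonzero for all $H\in\mathcal H\setminus\{F\}$.

*Step 3: crossing one hyperplane.* For $H\in\mathcal H$ and $I\ne J$, let

$$P(H,I,J)=\{\theta\in\mathbb R^Y:Q_H^\theta(I)=Q_H^\theta(J)\}.$$

This hyperplane has normal $1_I-1_J$. Put $P^*=P(F,I^+,I^-)$. All entries of its normal are $\pm1$, so $P(H,I,J)=P^*$ forces $\{I,J\}=\{I^+,I^-\}$. By Step 2, it then forces $H=F$.

By Step 1, $I^+$ and $I^-$ are the only maximizers of $Q_F^\theta$ on a nonempty relatively open subset of $P^*$. Choose $\theta^*$ in this subset and outside the finitely many hyperplanes different from $P^*$. For small $t>0$, the vectors $\theta^\pm=\theta^*\pm t\mathbf e_1$ satisfy all three claims. $\square$

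### B.4 Proof of Lemma 3.3

Assume that $U\mathbf 1\in\mathcal V$ for every two-period sub-MDP. Fix $x\in\mathcal L^N$ and $j_0\in[N]$. We show that $\mathbb P([\ell,m]=[x,j_0])$ does not depend on $m$, which proves balance. Take $y$, $Y$, $\nu_j^\pm$ and $\theta^\pm$ as above for this $j_0$.

**Construction.** The parameters are $\theta\in\mathbb R^Y$, a distribution $\kappa$ on $[N]$, and $\varepsilon>0$. Each arm independently draws a *role* $j\sim\kappa$. It is *live* if its label equals $x_j$. Its initial state records its role and whether it is live.

- At time $0$, a live arm with role $j\in Y$ that takes action $y_j$ is *served*. It earns $\theta_j$ and moves to a state drawn from $\nu_j^+$.
- In all other cases, an arm earns $0$ at time $0$ if idle and $-1$ if active. It moves to a state drawn from $\nu_j^-$ if it is live with role $j$, and to $0\in Z$ if it is not live.
- At time $1$, an arm in state $z\in Z$ earns $z(a)$ for an action $a\ne0$, and $0$ if idle. It is then absorbed.

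To remove ties, each arm's state at times $0$ and $1$ also contains a fresh independent vector $\zeta$, uniform on $[0,\varepsilon]^{\mathcal A}$. Action $a$ earns the additional reward $\zeta(a)$.

Two distinct joint actions tie with probability zero. The Bellman-optimal action for the total reward is thus almost surely unique at both times. Let $v(\theta,\kappa,\varepsilon)$ be the value vector of this optimal rule. The model has a continuous state space, so we first transfer our assumption to it.

*Step 1: the vector $v(\theta,\kappa,\varepsilon)$ is constant.* Round the noise down to multiples of $\varepsilon/k$. This gives a finite two-period sub-MDP. By assumption, it has a utilitarian-optimal policy $\pi_k$ with a constant value vector.

Run $\pi_k$ in the continuous model by rounding its observations. Each arm's value increases by at most $2\varepsilon/k$. The discarded part of the noise does not affect transitions, so the total regret of $\pi_k$ is at most $2N\varepsilon/k$.

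Let $g_0$ and $g_1$ be the differences between the best and second-best action values at times $0$ and $1$ along the optimal trajectory. They are almost surely positive, and their law does not depend on $k$. Couple $\pi_k$ with the optimal rule until its first deviation. The regret is at least the expected discounted loss in action value at that deviation. So for every $t>0$,

$$\mathbb P(\pi_k\text{ deviates at time }0\text{ or }1)\le\mathbb P\big(\min(g_0,\gamma g_1)\le t\big)+\frac{2N\varepsilon}{kt}.$$

Letting $k\to\infty$ and then $t\to0$ shows that the deviation probability tends to zero. Rewards are bounded, so the constant value vectors of the $\pi_k$ converge to $v(\theta,\kappa,\varepsilon)$.

*Step 2: the roles can be made distinct.* For $f:[N]\to[N]$, let $v^f$ be the value vector of the optimal rule conditional on each arm $n$ having role $f(n)$. It does not depend on $\kappa$, and

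$$v(\theta,\kappa,\varepsilon)=\sum_f v^f\prod_n\kappa(f(n)).$$

The difference of any two coordinates is a homogeneous polynomial in $\kappa$. By Step 1 it vanishes on the simplex, and therefore identically. Taking the coefficient of $\kappa(1)\cdots\kappa(N)$ shows that $\sum_\sigma v^\sigma$, summed over all permutations $\sigma$, is a constant vector.

Thus, for every $\theta$ and $\varepsilon$, all arms still have equal values when roles are assigned by a uniformly random permutation $\sigma$ independent of $\ell$. We use this assignment from now on.

*Step 3: reading off the first action.* Given $\sigma$ and $\ell$, define

$$H=\{\sigma X:\ X\in F,\ \text{every arm active in }X\text{ is live}\}\in\mathcal H.$$

Every arm has a feasible non-idle action, so $|H|<|F|$ if some arm is not live. Hence

$$H=F\iff\sigma\in G\ \text{ and }\ \ell_n=x_{\sigma(n)}\text{ for all }n.\tag{4}$$

Ignore the noise for a moment, and index arms by their roles. An arm that is active at time $0$ without being served should be idled, since this gains $1$ and leaves the transitions unchanged. Serving exactly the roles in $I$ is possible if and only if $y_I\in H$. Arms that are not live earn nothing at time $1$, so the optimal total reward at that time is $h_H(z)$. This function does not depend on the coordinates of roles that are not live. The total value of serving $I$ and idling the other arms is therefore $Q_H^\theta(I)$.

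Fix $\theta\in\{\theta^+,\theta^-\}$. By Lemma B.3(1), there is a unique best set $I_\theta(H)$ among those with $y_I\in H$. There are finitely many pairs $(\sigma,\ell)$. So for small $t,\varepsilon>0$, serving $I_\theta(H)$ and idling the other arms is the unique optimal first action, for all noise values, at both $\theta$ and $\theta+t\mathbf e_{j_0}$.

The optimal trajectories at these two parameter values have the same law. Only the payment to a served arm with role $j_0$ changes. Subtracting the two constant value vectors and dividing by $t$, we find that

$$\mathbb P\big(\sigma(m)=j_0,\ j_0\in I_\theta(H)\big)\tag{5}$$

does not depend on $m$.

*Step 4: counting automorphisms.* Subtract (5) at $\theta^-$ from (5) at $\theta^+$. By Lemma B.3(2), outcomes with $H\ne F$ cancel. When $H=F$, every $y_I$ is feasible and Lemma B.3(3) applies. Therefore $\mathbb P(\sigma(m)=j_0,\ H=F)$ does not depend on $m$.

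By (4), for a given $\ell$, the permutations in this event are exactly those witnessing that $(\ell,m)$ is equivalent to $(x,j_0)$. If there are any, they form a coset of the stabilizer $G_{x,j_0}$ of $(x,j_0)$. Hence

$$\mathbb P(\sigma(m)=j_0,\ H=F)=\frac{|G_{x,j_0}|}{N!}\,\mathbb P\big([\ell,m]=[x,j_0]\big).$$

The last probability is thus independent of $m$. $\square$

### B.5 Proof of Theorem 3.4

We first strengthen the witness.

**Lemma B.4 (Cheap Transfers).** *Let $F$ be connected and $(F,\Lambda)$ not balanced. There are $g,R>0$ such that, for every $\tau>0$, some two-period sub-MDP has $\mathcal V\subseteq[-R,R]^N$ and the following property. For each $v\in\mathcal V$ with $\bar v=U$:*

1. *$\max_nv_n-\min_nv_n\ge g$;*
2. *there are $u\in\mathbb R^N$ and $t\in(0,1]$ with $u\ge(U-\tau)\mathbf 1$ and $(1-t)v+tu\in\mathcal V$.*

**Proof.** Start with the sub-MDP of Lemma 3.3. Its value set is compact and omits $U\mathbf 1$, so $U-\Gamma_{\min}=2g$ for some $g>0$.

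For $\eta\in(0,1)$, add an absorbing state $\bot$ with reward zero, and states $(a,b)$ for all $a\ne0$ and $b\in\{1,1+\eta,2\}$. In state $(a,b)$, action $a$ earns $b$, other actions earn zero, and the next state is $\bot$. Independently with probability $\beta$, replace each arm's initial state by a uniformly chosen new state.

Each arm's discounted reward is bounded in absolute value by some $R$ independent of $\eta$ and $\beta$. With probability $(1-\beta)^N$ no initial state is replaced. So $U$ and $\Gamma_{\min}$ change by $O(\beta)$, uniformly in $\eta$. Fix $\beta>0$ so that $U-\Gamma_{\min}\ge g$ for all $\eta$. This gives claim 1, since $\max_nv_n\ge U$ and $\min_nv_n\le\Gamma_{\min}$.

Let $(n,m)$ be an ordered pair of adjacent arms, both active in a conflict $a$. The following initial state has some probability $\lambda>0$:

- arm $n$ is in $(a_n,1+\eta)$, and arm $m$ is in $(a_m,1)$;
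- every other arm $k$ active in $a$ is in $(a_k,2)$;
- all remaining arms are in $\bot$.

Every proper subset of $a$ is feasible, but $a$ is not. In this state, a utilitarian-optimal policy must therefore pay all the arms active in $a$ except $m$. Leaving out $n$ instead is feasible. Hence

$$v+\lambda\big(\mathbf e_m-(1+\eta)\mathbf e_n\big)\in\mathcal V.\tag{6}$$

The entries of $U\mathbf 1-v$ sum to zero. Routing them along a spanning tree of the adjacency graph gives

$$U\mathbf 1-v=\sum_{(n,m)}f_{nm}(\mathbf e_m-\mathbf e_n),\qquad f_{nm}\ge0,\qquad\sum f_{nm}\le N\|U\mathbf 1-v\|_1\le2N^2R.$$

Set $u=v+\sum f_{nm}(\mathbf e_m-(1+\eta)\mathbf e_n)$. Then $u\ge(U-2\eta N^2R)\mathbf 1$. By (6) and convexity, $(1-t)v+tu\in\mathcal V$ for small $t>0$. Choosing $\eta\le\tau/(2N^2R)$ gives claim 2. $\square$

**Proof of the theorem.** Lemma 3.2 and (1) give $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate.

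Suppose that the environment is not balanced. Apply Lemma B.4 with $\tau<(w_1-w_N)g/N$. For every utilitarian-optimal value vector $v$, (1) gives

$$\mathrm{GGF}_w[v]\le U-\frac{(w_1-w_N)g}{N}<U-\tau\le\mathrm{GGF}_w[u].$$

By concavity, the attainable vector $(1-t)v+tu$ has strictly larger GGF than $v$. So condition 4 fails. $\square$

### B.6 Proofs of the Corollaries

**Proof of Corollary 3.5.** The position $[\ell,m]$ determines the $G$-orbit of $m$, so balance implies transitivity. Conversely, if $\sigma\in G$ sends $m$ to $j$, then $[\ell,m]=[\sigma\ell,j]$. When $\Lambda$ is permutation invariant, this has the same law as $[\ell,j]$. This proves part 1.

For part 2, let $G$ be transitive and put $d(\cdot)=\frac1N\sum_nd_{1,n}(\cdot)$. For every joint action $a$,

$$\sum_nd(a_n)=\frac1{|G|}\sum_{\sigma\in G}\ \sum_nd_{1,\sigma(n)}(a_n).$$

The inner sum is the consumption of $\sigma a$. All inner sums are at most $b_1$ if $a\in F$, and all exceed $b_1$ otherwise. So $d$ and $b_1$ define $F$. Conversely, a common consumption function makes every permutation an automorphism.

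For part 3, the position $[\ell,m]$ consists precisely of the label counts and $\ell_m$. $\square$

**Proof of Corollary 3.6.** The set $\mathcal V$ is the product of the value sets of the components. Indeed, the marginal of an occupancy measure on a component satisfies that component's flow equations, and policies for different components can be run side by side.

For a component $C$, let $v^C$ be $v$ with its entries in $C$ replaced by their mean. Concavity and symmetry give $\mathrm{GGF}_w[v^C]\ge\mathrm{GGF}_w[v]$. If all components are balanced, use Lemma 3.2 in each. The resulting utilitarian-optimal vector dominates every attainable vector once the latter is averaged within components. It is therefore GGF-optimal.

For the converse, let $\omega=\min_i(w_i-w_{i+1})>0$ and $w'_i=w_i-\omega(N-i)$. The weights $w'$ are nonnegative and non-increasing, and

$$\mathrm{GGF}_w[v]=\sum_iw'_iv_{(i)}+\omega\sum_{i<j}\min(v_i,v_j).$$

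The first sum, and the part of the second over pairs not contained in $C$, are concave and invariant under permutations of $C$. Averaging over $C$ does not decrease them. It increases the sum over pairs within $C$ by $\frac12\sum_{i<j,\ i,j\in C}|v_i-v_j|$. Thus

$$\mathrm{GGF}_w[v^C]\ge\mathrm{GGF}_w[v]+\frac\omega2\Big(\max_{n\in C}v_n-\min_{n\in C}v_n\Big).$$

An unbalanced component $C$ has at least two arms. Apply Lemma B.4 to it with $\tau<\omega g/2$, and use the resulting sub-MDP for all arms. Any utilitarian-optimal $v$ is utilitarian-optimal on $C$. Extend the vector $u$ of the lemma by $v$ outside $C$. Then $u\ge v^C-\tau\mathbf 1$, so $\mathrm{GGF}_w[u]>\mathrm{GGF}_w[v]$. The attainable vector $(1-t)v+tu$ again improves on $v$. $\square$

### B.7 Other Measures of Fairness

Let $\rho$ be continuous, monotone and concave on $(0,\infty)^N$. Assume that $\rho[c\mathbf 1]=c$, and that $\rho[v]<\bar v$ for non-constant $v$. The power means that represent $\alpha$-fairness for $\alpha>0$ have these properties. Theorem 3.4 holds with $\rho$ in place of the GGF, over sub-MDPs whose value vectors are positive.

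Only $4\Rightarrow1$ needs comment. Add $R+1$ to all time-$0$ rewards in Lemma B.4, so that values lie in $[1,2R+1]^N$. By compactness, $\bar v-\rho[v]$ has a positive minimum over the vectors in this cube with $\max_nv_n-\min_nv_n\ge g$. Take $\tau$ smaller than both this minimum and $1$, and argue as in Section B.5.

## C PROOFS OF SECTION 4

### C.1 Proof of Theorem 4.2

The law of the joint state is permutation invariant at every time and does not depend on the policy. It suffices to find a rule that maximizes the current total reward and gives all arms the same expected current reward.

Let $g_n=r(s_n,1)-r(s_n,0)$ be the gain from activating arm $n$. Order the arms as $n_1,\dots,n_N$ by decreasing gain, breaking ties uniformly at random. By permutation invariance, this order is uniform and independent of the sorted gains.

Let $\mathcal B$ be the event that $\{n_1,n_2,n_3\}$ is a block. Select $\{n_1,n_2,n_4\}$ on $\mathcal B$, and $\{n_1,n_2,n_3\}$ otherwise. Activate the selected arms that have positive gain.

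This action is feasible, because the pair $\{n_1,n_2\}$ lies in only one block. It is optimal outside $\mathcal B$, since it takes the largest positive gains. It is also optimal on $\mathcal B$, since every feasible triple then contains an arm ranked fourth or later.

Every arm lies in exactly $(N-1)/2$ blocks. Hence, for each $i\le4$, neither $\mathbb P(n_i=m,\mathcal B)$ nor $\mathbb P(n_i=m,\mathcal B^c)$ depends on $m$. All arms therefore receive the same expected gain. Their expected idle rewards are also equal. So $U\mathbf 1\in\mathcal V$, and $\Gamma_w=U$ for all $w$. $\square$

### C.2 Proof of Theorem 4.3

Call a set of points *independent* if it contains no block. We use two published results, in which $C_1$ and $C_2$ are absolute constants.

- For infinitely many $n$, there is a Steiner triple system on $n$ points whose independent sets have size at most $C_1\sqrt{n\log n}$ (Phelps and Rödl, 1986).
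- Suppose a 3-uniform hypergraph has maximum degree $\Delta\ge2$ and any two edges share at most one point. Then its points can be partitioned into at most $C_2\sqrt{\Delta/\log\Delta}$ sets containing no edge (Frieze and Mubayi, 2013).

**Part 1: the coupling.** Take a system from the first result on a set $X$ of size $n$, and let $\alpha$ be the size of its largest independent set. Choose $n$ large enough that $\alpha<(n+1)/2$.

Add a set $X'$ of $n+1$ new points. Since $n$ is odd, the pairs in $X'$ can be partitioned into $n$ perfect matchings, which we index by $X$. For each $x\in X$ and each pair in its matching, add the block consisting of $x$ and that pair. This gives a Steiner triple system on $N=2n+1$ points.

The set $X'$ is independent. An independent set containing some $x\in X$ has at most one point from each pair in the matching of $x$. Its size is therefore at most $\alpha+(n+1)/2<n+1$. So $X'$ is the unique largest independent set.

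**Part 1: the sub-MDP.** The state records the time, a ticket if the arm holds one, and whether the arm has been eliminated. All arms start without a ticket.

1. At each time $t=0,\dots,N-1$, an active arm without a ticket receives ticket $t$. Arms that have no ticket after this phase are eliminated.
2. There is then one period for each three-element set of tickets. An arm whose ticket is in the current set is eliminated unless it is active.
3. Finally, each surviving arm receives a reward of discounted value $1$, regardless of its action, and all arms are absorbed. There are no other rewards.

Any three survivors were active together in some period of the second phase, even if some of them share a ticket. So the survivors form an independent set. Conversely, any independent set can be made the set of survivors, by giving its members distinct tickets and then activating them exactly when required.

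Hence $\mathcal V$ is the convex hull of the indicator vectors of independent sets. It follows that $U=(n+1)/N>1/2$, and that the only utilitarian-optimal value vector is $1_{X'}$. This vector gives zero to the $(N-1)/2$ arms in $X$.

Every $v\in\mathcal V$ satisfies $\sum_{m\in X}v_m\le\alpha$, while choosing one survivor uniformly at random gives every arm $1/N$. Therefore

$$\frac1N\le\Gamma_{\min}\le\frac\alpha n\le C_1\sqrt{\frac{\log n}{n}},$$

which proves part 1.

**Part 2.** Apply the second result with $\Delta=(N-1)/2$ to partition the arms into $\chi=O(\sqrt{N/\log N})$ independent sets.

Consider the relaxed problem whose only constraint is $\sum_na_n\le3$. By Lemma 3.2, with initial states as labels, it has a policy that gives every arm the same value $U'\ge U$.

Choose one of the $\chi$ sets, $J$, uniformly at random. Run the relaxed policy on the real arms in $J$ and on simulated copies of the other arms, started from their real initial states. Keep the real arms outside $J$ idle.

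At most three real arms are active at any time, and they all lie in the independent set $J$. The policy is thus feasible for the Steiner coupling. Each arm has value $U'$ when it belongs to $J$, and a nonnegative value otherwise. Hence $\Gamma_{\min}\ge U/\chi$. $\square$
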